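\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Newton Method with an Optimal Global Superlinear Rate for Bilevel Hyperparameter Optimization for SVC with Logistic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the regularization parameter of logistic-loss support vector classification (SVC) by cross-validation is a bilevel program. Wang and Li proved that a smoothing Newton method for its KKT system converges superlinearly if the iterates accumulate at a point with positive reduced Hessian. We give a Newton method that needs no such condition and whose superlinear rate is global and explicit. It requires one parameter value at which the cross-validation loss has positive derivative, and such a value exists exactly when the program has a strict local minimizer. After a start-up whose cost is independent of the accuracy $\eps$, the method meets the first- and second-order optimality conditions to within $\eps$ in $O(\sqrt{\log(1/\eps)})$ Newton steps, uniformly over all data sets of bounded size. Bisection gives $O(\log(1/\eps))$. From every starting point the iterates converge to a strict local minimizer, Q-quadratically if it is nondegenerate and multi-step Q-quadratically otherwise. We also construct cross-validation data sets which show that the order $\sqrt{\log(1/\eps)}$ is optimal among deterministic methods that evaluate the losses and a fixed number of their derivatives in a bounded region.
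\end{abstract}

\noindent\textbf{Keywords:} Support vector classification, Bilevel optimization, Logistic loss, Newton method, Global superlinear convergence, Oracle complexity

\section{Introduction}\label{sec1}

The accuracy of a support vector classifier depends on its regularization parameter $C$, which is usually tuned by cross-validation over a grid. Bennett et al.\ \cite{Bennett} and Kunapuli et al.\ \cite{Kunapuli} treat $C$ instead as the continuous upper-level variable of a bilevel program. For the hinge loss this leads to complementarity constraints. Li et al.\ \cite{LiQ} handle them by global relaxation, Qian et al.\ \cite{Qian} add an LP-Newton solver, and Wang et al.\ \cite{WLZ} design a smoothing damped Newton method that converges quadratically under regularity assumptions.

For the logistic loss the single-level problem is a smooth nonlinear program (NLP). Wang and Li \cite{WL}, whose work is the closest to ours, solve its KKT system by the smoothing Newton method of Liang et al.\ \cite{Liang}. Their main result \cite[Theorem 4.4]{WL} assumes that the iterates have an accumulation point at which the reduced Hessian, a scalar $z$, is positive. It concludes that the whole sequence converges with Q-order $1+\tau\le2$. The theorem does not cover $z=0$, and it gives no bound on the number of iterations that precede the fast phase.

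Bounds that hold from the first iteration are available from more general theory. Bi et al.\ \cite{Bi} find approximate second-order stationary points of smooth bilevel programs in $O(\eps^{-3/2})$ iterations. Ndiaye et al.\ \cite{Ndiaye} and Zhu and Liu \cite{Zhu} approximate the whole regularization path, and Dong et al.\ \cite{Dong} do so in $O(\log^2(1/\eps)\log\log(1/\eps))$ stochastic gradient steps when the path is analytic. Since $C$ is a scalar, bisection with exact lower-level solutions gives an $\eps$-stationary point after $O(\log(1/\eps))$ evaluations. Chewi et al.\ \cite{Chewi} show that this order is optimal for smooth functions of one variable, and Zhou and Suzuki \cite{Zhou} extend this to higher-order H\"older smoothness. Faster rates for scalar equations are known asymptotically \cite{Brent,Schroder}, on average \cite{Novak}, or under monotonicity and concavity \cite{Concave}. For the present problem we know of no bound below $\log(1/\eps)$ that is uniform in the data.

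This raises the question of whether superlinear convergence can be guaranteed globally and without nondegeneracy, and at what rate. We answer it with a new method.

We make three contributions. Firstly, the residual of the method after $k$ iterations is at most an explicit constant times $2^{-k^2/16}$ for $k=16,32,\dots$, and the amortized cost of an iteration is a bounded number of Newton steps. Secondly, the iterates converge to a strict local minimizer with no assumption on $z$ or on accumulation points. The rate is Q-quadratic if $z>0$ and multi-step Q-quadratic if $z=0$, and for nondegenerate problems we bound the time at which the quadratic phase begins. These results form Theorem \ref{thm_main}. Finally, Theorem \ref{thm_lower} shows that the exponent $k^2$ cannot be improved in a derivative oracle model.

Several ingredients are classical. We use the self-concordance-like inequality of Bach \cite{Bach}, Newton path following as in \cite{Zhu}, Schr\"oder's iteration for multiple zeros \cite{Schroder}, and a watchdog safeguard \cite{Watchdog}. Combining bisection with interpolation goes back to Dekker and Brent \cite{Brent}. Here the degree of interpolation grows with the number of cuts, and the same nodes supply starting points for the lower-level problems. The lower bound uses a resisting oracle \cite{NY,Sikorski}; the work lies in realizing its answers by actual cross-validation data.

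Sect.\ \ref{sec2} recalls the model, and Sect.\ \ref{sec3} derives quantitative properties of the NLP. Sect.\ \ref{sec4} contains the method and its convergence, Sect.\ \ref{sec5} the lower bound, and Sect.\ \ref{sec6} some closing remarks.

\medskip\noindent\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm and the norms it induces, and $|J|$ for the length of an interval. Divided differences, with repeated nodes allowed, are denoted by $Q[u_1,\dots,u_j]$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Arithmetic is exact.

\section{Bilevel Cross-Validation Model for Logistic-SVC}\label{sec2}

This section recalls the model of \cite{WL}. The data are divided into $T\ge2$ parts of $m_1$ points each. By a \emph{sample} we mean a feature vector in $\R^n$ multiplied by its label $\pm1$. With $\ell(t):=\log(1+e^{-t})$, the loss of part $j$ is
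\[
L_j(x):=\sum_{a\text{ in part }j}\ell(a^\top x),\qquad x\in\R^n .
\]
Fold $j$ is validated on part $j$ and trained on the other parts, which gives
\begin{equation}\label{eq_bilevel}
\min_{C\ge0,\ w_1,\dots,w_T}\ \frac1{Tm_1}\sum_{j=1}^TL_j(w_j)\quad\text{s.t.}\quad
w_j=\arg\min_{x}\Big\{\frac12\|x\|^2+C\sum_{i\ne j}L_i(x)\Big\},\ j\in[T].
\end{equation}
Multiplying all samples by $s>0$ has the same effect on the objective as replacing $C$ by $s^2C$. We therefore assume that every sample has norm at most $1$.

\section{Single Level Reformulation and Its Quantitative Properties}\label{sec3}

In this section we express the optimality conditions through a function of one variable. We then bound the derivatives of this function and the region in which Newton's method solves the lower level.

\subsection{Single-level reformulation}

Let $w=(w_1;\dots;w_T)\in\R^{Tn}$ and $v=(C,w)$, and let $F(w)$ be the objective of \eqref{eq_bilevel}. Let $b_i\in\R^{Tn}$ run over the training samples of all folds, each placed in the block of its fold. Put
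\[
g(w):=\sum_i\ell'(b_i^\top w)b_i,\qquad \theta(v):=w+Cg(w),\qquad P(v):=I+C\nabla g(w).
\]
Then \eqref{eq_bilevel} is equivalent to
\begin{equation}\label{eq_nlp}
\min_v\ F(w)\quad\text{s.t.}\quad C\ge0,\quad\theta(v)=0 .
\end{equation}
For $C\ge0$ we have $P(v)\succeq I$, so $\theta(C,\cdot)$ has a unique zero $w(C)$. We write $\varphi(C):=F(w(C))$. The strict local minimizers of \eqref{eq_nlp} correspond to those of $\varphi$ on $[0,\infty)$.

Given $U>0$, fix numbers
\[
G\ge\max\Big\{1,\ 1/U,\ \sum_i\|b_i\|\Big\},\qquad \kappa:=UG\ge1,\qquad\rho:=\frac1{16G}.
\]
The choice $G=\max\{T^2m_1,1/U\}$ is always valid. For $C\in[0,U]$ we have $I\preceq P(v)\preceq2\kappa I$ and $\|g\|\le G$. Hence
\begin{equation}\label{eq_eb}
\|w-w(C)\|\le\|\theta(v)\|\le2\kappa\|w-w(C)\|,\qquad\|w(C)\|\le\kappa .
\end{equation}

\subsection{First- and second-order conditions for (\ref{eq_nlp})}

The KKT system solved in \cite[(20)]{WL} is $\mathcal K=0$, where
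\[
\mathcal K(v,\mu):=\big(\min\{C,\mu^\top g(w)\};\ \nabla F(w)+P(v)\mu;\ \theta(v)\big).
\]
Let $\mu(v):=-P(v)^{-1}\nabla F(w)$ and $d:=-P(v)^{-1}g(w)$. Define $F_0:=F$ and $F_{j+1}:=\partial_CF_j+d^\top\nabla_wF_j$. Thus $F_j$ is the $j$-th derivative of $F$ with respect to $C$ along the curve $\theta=\text{const}$ through $v$. It is computed by $j$ linear solves with $P(v)$, and $F_j(C,w(C))=\varphi^{(j)}(C)$. Explicitly,
\[
F_1=\nabla F^\top d=\mu(v)^\top g,\qquad F_2=\nabla^2F[d,d]+\mu(v)^\top\big(2\nabla g\,d+C\nabla^2g[d,d]\big).
\]
The second expression is the quantity $z(\mu(v),v)$ of \cite[(16b)]{WL}. So at a KKT point the hypothesis $z>0$ reads $\varphi''(C)>0$. We measure optimality by
\[
r(v):=\max\{\|\theta(v)\|,\ |F_1(v)|,\ -F_2(v)\}.
\]
For $C\ge0$ it satisfies $\|\mathcal K(v,\mu(v))\|\le\sqrt2\,r(v)$ and $z(\mu(v),v)\ge-r(v)$.

\begin{lemma}\label{lem_lip}
For $C\in[0,U]$, the functions $F_1,F_2,F_3$ are Lipschitz in $w\in\R^{Tn}$ with constants $3\kappa G$, $22(\kappa G)^2$ and $(2\kappa G)^{O(1)}$, respectively.
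\end{lemma}
\begin{proof}
The first four derivatives of $\ell$ are bounded by $1$. So the derivatives of $F$ of orders $1$ to $4$ are bounded by $1$, and those of $g$ of orders $0$ to $3$ by $G$. Consequently $d$, $\mu(v)$ and $2\nabla g\,d+C\nabla^2g[d,d]$ are bounded by $G$, $1$ and $3\kappa G^2$, and their $w$-derivatives by $2\kappa G$, $2\kappa$ and $11\kappa^2G^2$. The product rule gives
\[
\|\nabla_wF_1\|\le G+2\kappa G,\qquad \|\nabla_wF_2\|\le G^2+4\kappa G^2+6\kappa^2G^2+11\kappa^2G^2 .
\]
Finally, $\nabla_wF_3$ is a fixed polynomial expression in $C$, $P^{-1}$ and derivatives of $F$ and $g$, and $\ell^{(5)}$ is also bounded.
\end{proof}

\subsection{Analyticity and lower-level Newton steps}

For $C\ge0$ and a real or complex vector $x$, let $\|x\|_C:=\|P(C,w(C))^{1/2}x\|\ge\|x\|$. We have $\ell'''(t)=-\tanh(t/2)\ell''(t)$, and $|\tanh(t/2)|\le1$ and $|\ell'(t)|\le1$ when $|\operatorname{Im}t|\le\pi/2$. It follows that, for real $t$,
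\begin{equation}\label{eq_sc}
e^{-|s|}\le\frac{\ell''(t+s)}{\ell''(t)}\le e^{|s|}\ \ (s\in\R),\qquad
\Big|\frac{\ell''(t+s)}{\ell''(t)}-1\Big|\le2|s|\ \ (s\in\mathbb C,\ |s|\le1).
\end{equation}

\begin{lemma}\label{lem_an}
The functions $w(\cdot)$ and $\varphi$ are analytic on $[0,\infty)$. For $C_0\ge0$ and $j\ge1$,
\begin{equation}\label{eq_cauchy}
\|w^{(j)}(C_0)\|_{C_0}\le\frac{j!}{8\rho^{j}},\qquad|\varphi^{(j)}(C_0)|\le\frac{j!}{8\rho^{j}} .
\end{equation}
If also $C\ge0$ and $|C-C_0|\le\rho$, then $\|w(C)-w(C_0)\|_{C_0}\le1/8$ and $\|\cdot\|_C\le2\|\cdot\|_{C_0}$.
\end{lemma}
\begin{proof}
Write $\bar w=w(C_0)$ and $P_0=P(C_0,\bar w)$. For complex $C$ with $|C-C_0|\le\rho$, consider the map $x\mapsto x-P_0^{-1}\theta(C,\bar w+x)$ on the complex ball $\|x\|_{C_0}\le1/8$. Its value at $0$ has norm at most $\rho G=1/16$. Its derivative is
\[
-P_0^{-1}C_0\big(\nabla g(\bar w+x)-\nabla g(\bar w)\big)-(C-C_0)P_0^{-1}\nabla g(\bar w+x).
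\]
We have $\nabla g(w)=\sum_i\ell''(b_i^\top w)b_ib_i^\top$ and $|b_i^\top x|\le1/8$. By \eqref{eq_sc} and the Cauchy--Schwarz inequality, the first term has operator norm at most $1/4$ for $\|\cdot\|_{C_0}$. The second has norm at most $\rho G$. So the map is a contraction of the ball into itself.

Its fixed point is a uniform limit of holomorphic functions of $C$, and it equals $w(C)-\bar w$ for real $C\ge0$. Since $|\ell'|\le1$ on the strip, $|\varphi(C)-\varphi(C_0)|\le1/8$ on the disc. Cauchy's estimates give \eqref{eq_cauchy}. For real $C\ge0$ in the disc, \eqref{eq_sc} gives $P(C,w(C))\preceq e^{1/8}(P_0+\rho GI)\preceq4P_0$.
\end{proof}

\begin{lemma}\label{lem_newton}
Let $C\ge0$ and $\delta:=\|w-w(C)\|_C\le1/4$. Then $w^+:=w-P(v)^{-1}\theta(v)$ satisfies $\|w^+-w(C)\|_C\le\delta^2$.
\end{lemma}
\begin{proof}
Let $x=w-w(C)$ and $P_t=P(C,w(C)+tx)$. Then $w^+-w(C)=P_1^{-1}\int_0^1(P_1-P_t)x\,dt$. By \eqref{eq_sc} and $|\ell'''|\le\ell''$, we have $P_1\succeq e^{-\delta}P_0$ and $\pm(P_1-P_t)\preceq(1-t)\delta e^{\delta}P_0$. Hence $\|w^+-w(C)\|_C\le e^{2\delta}\delta^2/2\le\delta^2$.
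\end{proof}

We call $w\mapsto w^+$ a \emph{Newton step} at $C$ and use it as the unit of cost. Computing $\mu,F_1,F_2,F_3$ at one point also counts as one step, because it takes a bounded number of solves with the same block diagonal matrix $P(v)$.

If $\|w-w(C_0)\|_{C_0}\le1/16$ and $|C-C_0|\le\rho$, Lemma \ref{lem_an} gives $\|w-w(C)\|_C\le1/4$. One Newton step at $C$ restores the bound $1/16$. Starting from $w(0)=0$, we thus obtain in $\lceil16\kappa\rceil$ steps such approximations on a grid in $[0,U]$ of spacing at most $\rho$. For any $C\in[0,U]$, the nearest of them is within $1/4$ of $w(C)$ in $\|\cdot\|_C$. We refer to its use as \emph{starting from the grid}.

\begin{proposition}\label{prop_U}
Problem \eqref{eq_nlp} has a strict local minimizer if and only if $\varphi'(U)>0$ for some $U>0$. In that case such a $U$ can be found in finitely many Newton steps.
\end{proposition}
\begin{proof}
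If $\varphi'(U)>0$, a minimizer of $\varphi$ on $[0,U]$ lies in $[0,U)$. It is a strict local minimizer because the zeros of $\varphi'$ are isolated. The converse follows from the mean value theorem. To find $U$, for $s=1,2,\dots$ compute $\varphi'$ with error below $2^{-s}$ at the multiples of $2^{-s}$ in $(0,s]$, using Lemmas \ref{lem_lip} and \ref{lem_newton}. Stop when a computed value exceeds $2^{-s}$. This happens eventually by continuity of $\varphi'$.
\end{proof}

The number $\varphi'(0)=F_1(0,0)$ is known exactly. If it is positive, then $v=0$ is a strict local minimizer and nothing remains to be done. We therefore work under the following assumption.

\begin{assumption}\label{ass}
The given number $U$ satisfies $\varphi'(0)\le0<\varphi'(U)$.
\end{assumption}

The hypothesis of \cite[Theorem 4.4]{WL} yields a strict local minimizer, so it implies that some $U$ with $\varphi'(U)>0$ exists. The cost of finding $U$ does not depend on $\eps$ and is not included in the bounds below.

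\section{A Bisection--Interpolation Newton Method}\label{sec4}

In this section Assumption \ref{ass} is in force. We first construct a procedure that gains of order $K^2$ digits in of order $K$ Newton steps. We then use it to safeguard a local iteration, and finally we prove the convergence theorem.

\subsection{Bisection with interpolated starting points}

Fix an integer $K\ge16$ and put $\eta:=2^{-3K^2}$. To \emph{resolve} a point $C$ is to take Newton steps at $C$, call the result $\hat w(C)$, and record $y(C):=F_1(C,\hat w(C))$. The number of steps is one of
\[
N_j:=\Big\lceil\log_2\frac{3K^2}{2+j^2/4}\Big\rceil,\qquad 0\le j<K .
\]
By Lemma \ref{lem_newton}, $N_j$ steps reduce an error of $2^{-2-j^2/4}$ to at most $\eta$. When starting from the grid we take $N_0$ steps.

To \emph{cut} $[a,b]$, we resolve the two points $a+(\frac12\pm\frac1K)(b-a)$ and let $\xi$ be one of them with the larger $|y|$. We then set $a:=\xi$ if $y(\xi)\le0$, and $b:=\xi$ otherwise. The second point prevents a wrong decision at a stationary point that is not a minimizer.

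\begin{algorithm}[ht]
\caption{Bisection and interpolation, $\mathrm{BI}(K)$}\label{algo1}
\begin{algorithmic}[1]
\State Set $[a,b]:=[0,U]$, $\hat w(0):=0$ and $y(0):=\varphi'(0)$. Resolve $U$ from the grid and replace $y(U)$ by $\max\{y(U),0\}$.
\State While $b-a>\rho$, cut $[a,b]$, starting from the grid.
\State Set $J_0:=[a,b]$ and $\mathcal N_0:=\{a,b\}$.
\For{$j=0,\dots,K-1$}
\State Let $W_j$ be the polynomial of degree at most $j+1$ that interpolates $\hat w$ on $\mathcal N_j$.
\State Cut $[a,b]$, resolving each point $C$ by $N_j$ steps from $W_j(C)$.
\State Set $J_{j+1}:=[a,b]$ and $\mathcal N_{j+1}:=\mathcal N_j\cup\{\xi\}$.
\EndFor
\State Let $Y$ be the polynomial of degree at most $K+1$ that interpolates $y$ on $\mathcal N_K$. Halve $[a,b]$, keeping $Y(a)\le0\le Y(b)$, until $b-a\le\rho2^{-K^2/8}$.
\State Resolve $a$ from the grid and output $(a,\hat w(a))$.
\end{algorithmic}
\end{algorithm}

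\begin{proposition}\label{prop_BI}
Once the grid is available, Algorithm \ref{algo1} has the following properties.

(i) It takes $O(K+\log(2\kappa)\log K)$ Newton steps.

(ii) Its output $v$ satisfies $r(v)\le(\kappa G)^22^{-K^2/16}$.

(iii) For fixed data and all large $K$, the interval $J_K$ contains a strict local minimizer $C^*$ of $\varphi$ with $\varphi'(C^*)=0$.
\end{proposition}
\begin{proof}
(i) A cut multiplies the length by a factor in $[1/3,2/3]$. Since $U=16\kappa\rho$, line 2 makes $O(\log(2\kappa))$ cuts at cost $O(\log K)$ each, and $\rho/3\le|J_0|\le\rho$. From $2+j^2/4\ge(j+1)^2/8$ we obtain
\[
\sum_{j<K}N_j\le6K+2\log_2\frac{K^K}{K!}\le9K .
\]
The halving in line 9 takes no Newton steps.

(ii) The node added by the $l$-th cut of the loop is an endpoint of $J_l$, and $|J_l|\le(2/3)^l\rho$. Hence
\begin{equation}\label{eq_prod}
\prod_{\xi\in\mathcal N_j}\frac{|C-\xi|}{\rho}\le\frac14\Big(\frac23\Big)^{j(j+1)/2}\le2^{-2-j^2/4}\qquad(C\in J_j),
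\end{equation}
where the factor $1/4$ comes from the two endpoints of $J_0$. The nodes in $\mathcal N_j$ are at least $3^{-j}|J_0|$ apart. So on $J_0$ the absolute values of their Lagrange polynomials sum to at most
\begin{equation}\label{eq_leb}
(j+2)3^{j(j+1)}\le2^{2K^2}\qquad(j\le K).
\end{equation}

We claim that $\|\hat w(C)-w(C)\|_C\le\eta$ at every resolved point. This is clear when starting from the grid. Suppose that it holds on $\mathcal N_j$, and let $C\in J_j$. The norms attached to points of $J_0$ agree within a factor $2$. The Hermite--Genocchi formula for the interpolation error, together with \eqref{eq_cauchy}, \eqref{eq_prod} and \eqref{eq_leb}, gives
\[
\|W_j(C)-w(C)\|_C\le2\cdot\tfrac18\cdot2^{-2-j^2/4}+2\eta\,2^{2K^2}\le2^{-2-j^2/4}.
\]
The claim follows by induction from the choice of $N_j$.

By Lemma \ref{lem_lip}, all recorded values satisfy $|y-\varphi'|\le3\kappa G\eta$. The change of $y(U)$ preserves this because $\varphi'(U)>0$. Every cut preserves $y(a)\le0\le y(b)$, and the endpoints of $J_K$ are nodes, so line 9 is well defined. Put $\omega:=2^{-K^2/8}$. The same interpolation estimate, applied to $\varphi'$ on $J_K$, gives
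\[
|Y-\varphi'|\le\frac{K+3}{8\rho}\cdot\frac{\omega^2}4+3\kappa G\,2^{-K^2}\le\kappa GK\omega^2=:\epsilon_0 .
\]
Since $|J_K|\ge3^{-K-1}\rho>\rho\omega$, the final interval has length in $[\rho\omega/2,\rho\omega]$. It satisfies $\varphi'(a)\le\epsilon_0$ and $\varphi'(b)\ge-\epsilon_0$. By \eqref{eq_cauchy}, $|\varphi''|\le\frac14\rho^{-2}$ and $|\varphi'''|\le\frac34\rho^{-3}$. The mean value theorem now yields
\[
|\varphi'(a)|\le\epsilon_0+4G\omega,\qquad
-\varphi''(a)\le\frac{4\epsilon_0}{\rho\omega}+\frac{3\omega}{4\rho^2}=(64\kappa K+192)G^2\omega .
\]
With \eqref{eq_eb} and Lemma \ref{lem_lip} we conclude that
\[
r(v)\le(64K+214)(\kappa G)^2\omega\le(\kappa G)^22^{-K^2/16}.
\]

(iii) Here constants may depend on the data. The set $Z$ of zeros of $\varphi'$ in $[0,U]$ is finite and nonempty. Each zero has finite order, so $|\varphi'(C)|\ge c\operatorname{dist}(C,Z)^{\bar\nu}$ on $[0,U]$ for some $c>0$ and $\bar\nu\ge1$.

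The distance $\Delta$ between the two points of any cut satisfies $2^{-O(K)}\le\Delta\le2U/K$. For large $K$, distinct zeros are more than $2\Delta$ apart, so one of the two points is at distance at least $\Delta/2$ from $Z$. At that point $|\varphi'|\ge2^{-O(K)}>6\kappa G\eta$. Therefore $|y(\xi)|>3\kappa G\eta$, and $\varphi'(\xi)$ is nonzero with the sign of $y(\xi)$.

Thus $J_K=[a,b]$ satisfies $\varphi'(b)>0$, and either $a=0$ or $\varphi'(a)<0$. A minimizer $C^*$ of $\varphi$ on $J_K$ is then interior to $J_K$ or equal to $0$, so it is a strict local minimizer on $[0,\infty)$. Since $\varphi'(0)\le0$, we have $\varphi'(C^*)=0$ in both cases.
\end{proof}

\subsection{The safeguarded Newton method}

Let $\mathcal D:=[0,U]\times\{w:\|w\|\le\kappa+1\}$. The \emph{local step} $S:\mathcal D\to\mathcal D$, $(C,w)\mapsto(C^+,w^+)$, is defined as follows. Each Newton step in it is followed by projection onto the ball $\|w\|\le\kappa+1$.
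\begin{enumerate}
\item Take two Newton steps at $C$ from $w$ to obtain $\tilde w$. Evaluate $\theta,F_1,F_2,F_3$ at $(C,\tilde w)$.
\item If $\|\theta\|\le F_1^2$ and $F_2^2\ne F_1F_3$, let $C^+$ be the projection onto $[0,U]$ of
\[
C-\frac{F_1F_2}{F_2^2-F_1F_3}.
\]
Otherwise let $C^+:=C$.
\item Take one Newton step at $C^+$ from $\tilde w$ to obtain $w^+$.
\end{enumerate}
The update of $C$ is Schr\"oder's. The condition $\|\theta\|\le F_1^2$ postpones it until the lower level is accurate enough, and does not require the multiplicity to be known.

The iterations $k=16,32,64,\dots$ are called \emph{checkpoints}. The \emph{sign test} at a checkpoint examines each of the points $C^k\pm2^{-k^2}$ that lies in $[0,U]$. It takes $k$ Newton steps there, starting from the grid, and requires $\pm F_1>0$ at the result. The computed value differs from $\varphi'$ by at most $3\kappa G\,4^{-2^k}$.

\begin{algorithm}[ht]
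\caption{A bisection--interpolation Newton method (BIN)}\label{algo2}
\begin{algorithmic}[1]
\State Choose any $v^0\in\mathcal D$ and compute the grid.
\For{$k=1,2,\dots$}
\State Set $v^k=(C^k,w^k):=S(v^{k-1})$.
\If{$k$ is a checkpoint, and either $r(v^k)>2^{-k^2}$ or the sign test fails}
\State Restart: replace $v^k$ by the output of $\mathrm{BI}(k)$.
\EndIf
\State Set $\mu^k:=\mu(v^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Every linear system in BIN has a matrix $P(v)\succeq I$, so the method is always well defined.

\subsection{Global convergence}

We first analyze the local step.

\begin{lemma}\label{lem_local}
Let $C^*\in[0,U]$ be a zero of $\varphi'$ of order $\nu$. Let $v^*=(C^*,w(C^*))$ and $q:=1+\lceil\log_8\nu\rceil$. There is $M\ge1$ such that every $v\in\mathcal D$ with $E:=\|v-v^*\|\le1/M$ satisfies
\[
\|S^j(v)-v^*\|\le ME\quad(0\le j\le q),\qquad\|S^q(v)-v^*\|\le ME^2 .
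\]
If $\nu=1$, one can take $M=(2\kappa G/\min\{1,|\varphi''(C^*)|\})^{O(1)}$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on the data, and $E$ is small. Put $e=C-C^*$ and $\delta=\|w-w(C)\|$, so that $E$ is within constant factors of $|e|+\delta$. The projections onto the ball are inactive. By Lemma \ref{lem_newton} and \eqref{eq_eb}, both $\|\tilde w-w(C)\|$ and $\|\theta\|$ are $O(\delta^4)$. By Lemma \ref{lem_lip}, $F_j=\varphi^{(j)}(C)+O(\|\theta\|)$ for $j\le3$. Write $\varphi'(C)=\alpha e^\nu(1+O(e))$ with $\alpha\ne0$.

Case 1: $\|\theta\|\le F_1^2$. Then $F_1=\varphi'(C)+O(F_1^2)$, so $F_1=O(e^\nu)$ and $\|\theta\|=O(e^{2\nu})$. If $e=0$, then $F_1=0$ and $C^+=C^*$. Otherwise
\[
F_1=\alpha e^\nu(1+O(e)),\quad F_2=\alpha e^{\nu-1}(\nu+O(e)),\quad F_3=\alpha e^{\nu-2}(\nu(\nu-1)+O(e)).
\]
Hence $F_2^2-F_1F_3=\alpha^2e^{2\nu-2}(\nu+O(e))\ne0$, and the correction to $C$ equals $e(1+O(e))$. So $C^+-C^*=O(e^2)$. Since $\|\tilde w-w(C^+)\|=O(E)$, the last Newton step gives $\|S(v)-v^*\|=O(E^2)$.

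Case 2: $\|\theta\|>F_1^2$. Then $C^+=C$ and $\|w^+-w(C)\|=O(\delta^8)$, so $\|S(v)-v^*\|=O(E)$. Moreover,
\begin{equation}\label{eq_case2}
|e|^\nu=O(|F_1|+\|\theta\|)=O(\delta^2).
\end{equation}

Each step thus increases the error by at most a constant factor. If Case 1 occurs in one of $q$ consecutive steps, the final error is $O(E^2)$. Otherwise $C$ is unchanged, and the last step starts with $\delta=O(E^{8^{q-1}})$. As $8^{q-1}\ge\nu$, \eqref{eq_case2} gives $e=O(E^2)$, and the final error is again $O(E^2)$.

For $\nu=1$ we have $q=1$. All constants and smallness thresholds above then arise by a fixed number of sums and products from $1/|\alpha|$, the constants in \eqref{eq_eb} and Lemma \ref{lem_lip}, the bounds \eqref{eq_cauchy} for $j\le3$, and the inequality $\|\cdot\|_C\le2\kappa\|\cdot\|$. This gives the last assertion.
\end{proof}

Iterating the lemma shows that
\begin{equation}\label{eq_dexp}
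\|v-v^*\|\le\frac1{2M}\quad\Longrightarrow\quad\|S^j(v)-v^*\|\le2^{-2^{\lfloor j/q\rfloor}}\quad\text{for all }j\ge0 .
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm_main}
Let Assumption \ref{ass} hold, and run BIN from any $v^0\in\mathcal D$. Let $0<\eps\le1/4$.

(i) The first $k$ iterations, including the grid, take $O(\kappa+k)$ Newton steps. At every checkpoint,
\[
r(v^k)\le(\kappa G)^2\,2^{-k^2/16}.
\]
In particular, an iterate with $\|\mathcal K(v^k,\mu^k)\|\le\eps$ and $z(\mu^k,v^k)\ge-\eps$ is reached in
\[
O\Big(\kappa+\sqrt{\log(\kappa G/\eps)}\Big)
\]
Newton steps.

(ii) Only finitely many restarts occur, and the whole sequence $v^k$ converges to a strict local minimizer $v^*=(C^*,w^*)$ of \eqref{eq_nlp}. Let $\mu^*=\mu(v^*)$, let $\nu\ge1$ be the order of $C^*$ as a zero of $\varphi'$, and let $q=1+\lceil\log_8\nu\rceil$. Then, with a constant depending on the data,
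\[
\|(v^{k+q},\mu^{k+q})-(v^*,\mu^*)\|=O\big(\|(v^k,\mu^k)-(v^*,\mu^*)\|^2\big)\qquad(k\to\infty).
\]
If $z(\mu^*,v^*)>0$, then $q=1$ and the convergence is Q-quadratic.

(iii) Suppose that $\max\{|\varphi'|,|\varphi''|\}\ge\zeta$ on $[0,U]$ for some $\zeta\in(0,1]$, which the method need not know. Then there is $k_0=O(\sqrt{\log(2\kappa G/\zeta)})$ such that $\|v^{k_0+j}-v^*\|\le2^{-2^j}$ for all $j\ge0$. Hence $\|v^k-v^*\|\le\eps$ after
\[
O\Big(\kappa+\sqrt{\log(2\kappa G/\zeta)}+\log\log(1/\eps)\Big)
\]
Newton steps.
\end{theorem}
\begin{proof}
(i) The residual bound holds by the test if there is no restart, and by Proposition \ref{prop_BI}(ii) if there is one. The grid costs $O(\kappa)$ steps and each local step costs four. A checkpoint $K$ costs $O(K+\log(2\kappa)\log K)$. The sum over powers of two $K\le k$ is $O(k+\log(2\kappa)\log^2k)$. This is $O(\kappa+k)$, because $\log(2\kappa)\log^2k\le\log^2(2\kappa)+\log^4k$.

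(ii) Let $C^*\in[0,U]$ be a zero of $\varphi'$; necessarily $C^*<U$. Let $v^*$ and $q$ be as in Lemma \ref{lem_local}. We first describe the two tests at a checkpoint $k$ at which, before any restart,
\begin{equation}\label{eq_close}
\|v^k-v^*\|\le2^{-2^{\lfloor k/(2q)\rfloor}} .
\end{equation}
Let $k$ exceed a threshold that depends only on the data, $U$ and $G$. The points $C^k\pm2^{-k^2}$ then lie on opposite sides of $C^*$, at distances between $2^{-k^2-1}$ and $2^{-k^2+1}$. The right one belongs to $[0,U]$, and the left one does so exactly when $C^*>0$. At the points examined, $|\varphi'|$ is at least a constant times $2^{-\nu k^2}$, which exceeds $3\kappa G\,4^{-2^k}$. So the test reads the true signs, and it succeeds if and only if $C^*$ is a strict local minimizer. In that case $\varphi''(C^*)\ge0$. By \eqref{eq_eb}, \eqref{eq_cauchy} and Lemma \ref{lem_lip},
\begin{equation}\label{eq_rlip}
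r(v^k)\le(2\kappa G)^{O(1)}\|v^k-v^*\|,
\end{equation}
so the test $r(v^k)\le2^{-k^2}$ succeeds as well.

Suppose that there are infinitely many restarts. There are only finitely many zeros of $\varphi'$ in $[0,U]$. By Proposition \ref{prop_BI}(iii), every sufficiently late restart $k_1$ produces a point within $1/(2M)$ of a strict local minimizer $v^*$. Every later checkpoint satisfies $k-k_1\ge k/2$. By \eqref{eq_dexp} and induction over these checkpoints, \eqref{eq_close} holds and both tests succeed at all of them. This is a contradiction.

So the restarts cease, and $r(v^k)\to0$ along the checkpoints. Since $\mathcal D$ is compact, a subsequence converges to a point $v^*$ with $\theta(v^*)=0$ and $\varphi'(C^*)=0$. By \eqref{eq_dexp}, the whole sequence converges to $v^*$ and \eqref{eq_close} holds for large $k$. The sign tests succeed, so $v^*$ is a strict local minimizer. The rate follows from Lemma \ref{lem_local} and the Lipschitz continuity of $\mu(\cdot)$ on $\mathcal D$. Finally, $z(\mu^*,v^*)=\varphi''(C^*)>0$ implies $\nu=1$.

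(iii) Put $\Lambda=2\kappa G/\zeta\ge2$. Let $k_0$ be the first checkpoint with $2^{k_0^2/16}\ge\Lambda^c$, where $c$ is a large absolute constant, and write $C=C^{k_0}$. By (i), \eqref{eq_eb} and Lemma \ref{lem_lip}, both $|\varphi'(C)|$ and $-\varphi''(C)$ are at most $\Lambda^{O(1)-c}<\zeta$. Hence $\varphi''(C)\ge\zeta$. By \eqref{eq_cauchy}, $\varphi''\ge\zeta/2$ at all points of $[0,U]$ within $\zeta\rho^3/2$ of $C$.

Since $\varphi'(0)\le0<\varphi'(U)$, there is a simple zero $C^*\in[0,U]$ with $|C^*-C|\le2|\varphi'(C)|/\zeta$. By the last assertion of Lemma \ref{lem_local},
\[
\|v^{k_0}-v^*\|\le\Lambda^{O(1)-c}\le\frac1{2M}.
\]
Thus \eqref{eq_dexp} applies with $q=1$ as long as there is no further restart.

At a later checkpoint $k\ge32$ the error is at most $2^{-2^{k/2}}\le2^{-3k^2}$, while $\Lambda^c\le2^{k^2}$. So \eqref{eq_rlip} gives $r(v^k)\le2^{-k^2}$. At the points of the sign test, $\pm\varphi'\ge\zeta2^{-k^2}/4>3\kappa G\,4^{-2^k}$. By induction no further restart occurs.
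\end{proof}

Besides the Newton steps, the first $k$ iterations use $O(k^3+k^2Tn)$ arithmetic operations for interpolation. These operations do not involve the samples.

\section{Optimality of the Convergence Rate}\label{sec5}

In this section we show that the exponent $k^2$ in Theorem \ref{thm_main}(i) is optimal, and that the degenerate case in part (ii) occurs. A \emph{query of order $p$} at $x\in\R^n$ returns $L_1(x),\dots,L_T(x)$ and all their partial derivatives of order at most $p$. One Newton step uses $T$ queries of order $4$. Forming the residual and Jacobian of the method in \cite{WL} uses $T$ queries of order $3$.

\subsection{A family of data sets}

We will twice use a standard bound for Vandermonde matrices \cite{Gautschi} in the following form.

\begin{lemma}\label{lem_V}
Let $V_d$ be the $d\times d$ matrix with entry $(i/(2d))^{j-1}$ in row $j$ and column $i$. Let $R$ be a continuous map from the cube $\|x\|_\infty\le\delta$ to $\R^d$ with $\|R(x)\|_\infty\le17^{-d}\delta$. Then $V_dx=R(x)$ has a solution in the cube.
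\end{lemma}
\begin{proof}
Row $i$ of $V_d^{-1}$ consists of the coefficients of the $i$-th Lagrange polynomial. Their absolute values sum to at most
\[
\frac{(3/2)^{d-1}(2d)^{d-1}}{(i-1)!\,(d-i)!}\le\frac{(6d)^{d-1}}{(d-1)!}\le(6e)^d\le17^d .
\]
Brouwer's theorem therefore applies to $V_d^{-1}R$.
\end{proof}

Fix $d\ge1$ and put
\[
D:=4d+3,\qquad\beta:=2^{-c_0D},\qquad\tau:=\beta^4,\qquad\lambda_i:=\frac i{2D},\qquad \bar s:=\Big(\frac l{2d}\Big)_{l\in[d]},
\]
where $c_0$ is a sufficiently large constant depending only on $T$. Let $n=D+1$, with coordinate vectors $e_0,\dots,e_D$. For $s\in[0,1]^d$ and $t\in[-1,1]^D$, take the following samples, where $l\in[d]$ and $i\in[D]$:
\[
\text{part 1:}\ \ \pm\sqrt{\tau s_l}\,e_0,\ \ \beta^2t_ie_i;\qquad\qquad
\text{part 2:}\ \ e_0,\ \ \pm\sqrt{2\lambda_i}\,e_i,\ \ \beta e_i .
\]
Both signs are included, and all $T$ parts are filled with zero vectors up to $m_1=3D+1$. The parameter $t$ will make $\varphi$ almost constant, and $s$ will hide its stationary points.

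We have $\ell(x)+\ell(-x)=2\log2+h(x^2)$, where
\[
h(u):=2\log\cosh\frac{\sqrt u}2=2\sum_{l\ge0}\log\Big(1+\frac u{(2l+1)^2\pi^2}\Big)=\sum_{j\ge1}h_ju^j .
\]
The middle expression gives $|h_j|=\frac2j\sum_{l\ge0}((2l+1)\pi)^{-2j}$, so $20^{-j}\le|h_j|\le4^{-j}$. Put $H_s(u):=\sum_{l\in[d]}h(\tau s_lu)$.

All lower-level problems separate by coordinates, and the folds $j\ge3$ have constant validation loss. Coordinate $0$ of the solution is zero in fold 2. In fold 1 it is the root $\psi(C)$ of $\psi=C/(1+e^\psi)$. Therefore
\begin{equation}\label{eq_Psi}
\Psi_{s,t}(C):=Tm_1(\varphi(C)-\log2)=H_s(\psi(C)^2)+\sum_{i=1}^D\Phi_i(C),
\end{equation}
where the contribution $\Phi_i$ of coordinate $i$ depends on $t_i$ but not on $s$.

For complex $|\psi|\le1$ we have $|1+e^\psi|\ge1+e^{-1}\cos1>1.19$. By Rouch\'e's theorem, $\psi(C)$ is holomorphic with $|\psi(C)|<1$ for $|C|\le1.1$. Since $\psi(0)=0$ and $\psi'(0)=1/2$, we have $\psi'\ge1/4$ on $[0,\tau]$.

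\begin{lemma}\label{lem_flat}
For any $\gamma_1,\dots,\gamma_D\in[-\tau,\tau]$ there is $t\in[-1,1]^D$ such that
\[
\Psi_{\bar s,t}(C)=\Psi_{\bar s,t}(\tau)+\sum_{j\ge1}\gamma_j(C-\tau)^j\qquad(|C-\tau|<1),
\]
where the remaining coefficients satisfy $|\gamma_j|\le1$ for $j>D$.
\end{lemma}
\begin{proof}
Let $x_1$ and $x_2$ be coordinate $i$ of the solutions of folds 1 and 2. They satisfy
\[
x_1+C\big(4\lambda_ix_1h'(2\lambda_ix_1^2)+\beta\ell'(\beta x_1)\big)=0,\qquad x_2+C\beta^2t_i\ell'(\beta^2t_ix_2)=0 .
\]
Regard $\beta$ as a free small parameter. At $\beta=0$ both equations have the root $0$, with derivatives $1+\lambda_iC$ and $1$. These are bounded away from zero on the compact set of complex $|C|\le1.1$, $\lambda_i\in[0,1/2]$ and $t_i\in[-1,1]$. By the implicit function theorem, the roots are holomorphic in $C$ and continuous in $t_i$, and uniformly on that set
\[
x_1=\frac{\beta C}{2(1+\lambda_iC)}+O(\beta^2),\qquad x_2=\frac{\beta^2t_iC}2+O(\beta^3).
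\]
Hence
\[
\Phi_i(C)=\ell(\beta^2t_ix_1)+\ell(\beta x_2)-2\log2+h(2\lambda_ix_2^2)
=-\frac{\beta^3t_i}4\Big(C+\frac C{1+\lambda_iC}\Big)+O(\beta^4).
\]
On $|C-\tau|\le1$, replacing $C$ by $C-\tau$ in the main term changes it by $O(\beta^4)$. Also $|H_{\bar s}(\psi^2)|\le d\beta^4$ there. By Cauchy's estimates, the $j$-th Taylor coefficient of $\Psi_{\bar s,t}$ at $\tau$ equals
\[
\frac{(-1)^j\epsilon_j\beta^3}4\,(V_Dt)_j+O(D\beta^4),\qquad j\in[D],
\]
where $\epsilon_1=2$ and $\epsilon_j=1$ for $j>1$. Equating these to $\gamma_j$ gives a system $V_Dt=R(t)$ with $R$ continuous and $\|R\|_\infty=O(D\beta)\le17^{-D}$. Lemma \ref{lem_V} provides a solution. The bound for $j>D$ follows from $|\Psi_{\bar s,t}|=O(D\beta^3)\le1$ on the disc.
\end{proof}

Given an odd $\nu$, choose $D>\nu$, $\gamma_{\nu+1}=\tau$, and all other prescribed coefficients zero. Then $C^*=\tau$ is an interior strict local minimizer at which $\varphi'$ has a zero of order $\nu$. For $\nu\ge3$ we have $z=0$ there, so this minimizer lies outside the scope of \cite[Theorem 4.4]{WL}.

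\begin{lemma}\label{lem_hide}
Let $Q_s(u):=H_s(u)/u$, extended analytically to $u=0$. For any $u_1,\dots,u_d\in[0,1]$ and any real numbers $y_j$ with $|y_j|\le\tau^{d+1}$, there is $s\in[0,1]^d$ such that
\[
(Q_s-Q_{\bar s})[u_1,\dots,u_j]=y_j,\qquad j\in[d].
\]
\end{lemma}
\begin{proof}
With $\pi_l(s):=\sum_is_i^l$ we have $Q_s(u)=\sum_{l\ge1}h_l\tau^l\pi_l(s)u^{l-1}$. The divided difference of $u^{l-1}$ on $j$ nodes in $[0,1]$ is $0$ for $l<j$, is $1$ for $l=j$, and lies in $[0,2^l]$ for $l>j$. The bounds on $h_j$ therefore give
\[
\frac{Q_s[u_1,\dots,u_j]}{jh_j\tau^j}=\frac{\pi_j(s)}j+O(d\,40^d\tau).
\]
Let $s=\bar s+x$ with $\|x\|_\infty\le\sqrt\tau$. Then $s\in[0,1]^d$ and $(\pi_j(s)-\pi_j(\bar s))/j=(V_dx)_j+O(d^2\tau)$. Moreover, $|y_j/(jh_j\tau^j)|\le20^d\tau$. The required equations thus take the form $V_dx=R(x)$ with $R$ continuous and
\[
\|R\|_\infty=O(d\,40^d\tau)\le17^{-d}\sqrt\tau .
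\]
Lemma \ref{lem_V} applies.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm_lower}
Fix $T\ge2$ and $p\ge1$. There is $c=c(T,p)$ with the following property. Let $N\ge1$, and consider a deterministic method that knows $T,n,m_1$, makes at most $N$ adaptive queries of order $p$ at points of norm at most $2^N$, and returns $(C,w,\mu)$ with $C\in[0,1]$. Then there is a data set with $n,m_1\le cN$ that satisfies Assumption \ref{ass} with $U=G=1$ and on which
\[
\|\mathcal K(C,w,\mu)\|\ge2^{-cN^2}.
\]
\end{theorem}
\begin{proof}
Let $d=(p+1)(N+2)$, $\sigma=\tau^{D-1}$ and $A=4\sigma/\tau^3$. Fix $t$ from Lemma \ref{lem_flat} with $\gamma_1=-\sigma$ and $\gamma_2=\dots=\gamma_D=0$, and drop it from the notation. On $[0,\tau]$,
\begin{equation}\label{eq_base}
|\Psi_{\bar s}'+\sigma|\le\sum_{j>D}j\tau^{j-1}\le4(D+1)\tau^D\le\sigma/2 .
\end{equation}
The data set will be a member of the family above with all samples multiplied by $\sqrt\tau$. For it, $\sum_i\|b_i\|\le2Tm_1\sqrt\tau\le1$ and
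\[
\varphi(C)=\log2+\frac{\Psi_s(\tau C)}{Tm_1}.
\]
The answer to a query $x$ depends on $s$ only through the derivatives of orders $0,\dots,p$ of $H_s$ at $u=\tau x_0^2$. This point lies in $[0,1]$ because $4^N\tau\le1$.

\emph{The answers.} We maintain an interval $J$, initially $[0,\psi(\tau)^2]$, and mark the point $\psi(\tau)^2$ as \emph{right}. Suppose that a query produces the point $u$. If $u$ is below the midpoint of $J$, we mark it \emph{left}, answer according to $H_{\bar s}$, and keep the right half of $J$. Otherwise we mark it \emph{right}, answer according to $H_{\bar s}(u)+Au$, and keep the left half. When the method returns $C$, we mark $\psi(\tau C)^2$ by the same rule. The left and right points lie on the respective sides of the final interval, whose length is at least $2^{-N-1}\tau^2/16\ge\tau^3$.

\emph{Consistency.} List each marked point $p+1$ times, with further repetitions if necessary, to obtain nodes $u_1\le\dots\le u_d$. Let $\chi$ equal $0$ near the left points and $A$ near the right points. A divided difference of $\chi$ of positive order vanishes if all its nodes lie on one side. Otherwise its extreme nodes are at least $\tau^3$ apart. By induction on the order,
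\[
|\chi[u_1,\dots,u_j]|\le A(2/\tau^3)^{j-1}\le2^{d+1}\tau^{D-1-3d}=2^{d+1}\tau^{d+2}\le\tau^{d+1}.
\]
Lemma \ref{lem_hide} gives $s$ such that $Q_s-Q_{\bar s}$ and $\chi$ have the same Hermite interpolant on these nodes. So $H_s-H_{\bar s}$ agrees to order $p$ with $0$ at the left points and with $Au$ at the right points. All answers are therefore correct for the data set with this $s$, and on it the method returns the same $(C,w,\mu)$. The argument applies equally to each initial segment of the queries, so the method never receives inconsistent answers.

\emph{The residual.} By \eqref{eq_Psi}, on $[0,\tau]$,
\[
\Psi_s'=\Psi_{\bar s}'+2\psi\psi'\cdot(H_s-H_{\bar s})'(\psi^2).
\]
By \eqref{eq_base}, this is at most $-\sigma/2$ at $0$ and wherever $\psi^2$ is a left point. Where $\psi^2$ is a right point, we have $\psi\ge\psi^2\ge\tau^3$ and $\psi'\ge1/4$, so
\[
\Psi_s'\ge-3\sigma/2+A\tau^3/2=\sigma/2 .
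\]
In particular, $\varphi'(0)<0<\varphi'(1)$. If the output is marked right, then also $C\ge\psi(\tau C)\ge\tau^3\ge\sigma$. In either case,
\[
|\min\{C,\varphi'(C)\}|\ge\frac{\tau\sigma}{2Tm_1}=\frac{2^{-4c_0D^2}}{2Tm_1}.
\]
Finally, since $\kappa=G=1$, Lemma \ref{lem_lip} and \eqref{eq_eb} give
\[
|\mu^\top g(w)-\varphi'(C)|\le\|\mu-\mu(v)\|+3\|\theta(v)\|\le4\|\mathcal K\| .
\]
Thus $|\min\{C,\varphi'(C)\}|\le5\|\mathcal K\|$. As $D=O(pN)$, the theorem follows.
\end{proof}

When $U=G=1$, BIN makes all its queries in the ball of radius $2$. Theorems \ref{thm_main} and \ref{thm_lower} therefore determine the complexity on this class in the model of Theorem \ref{thm_lower}. For fixed $T$ and fixed $p\ge4$, reaching $\|\mathcal K\|\le\eps$ takes $\Theta(\sqrt{\log(1/\eps)})$ queries in the worst case. In particular, no method in this model has a bound $O(\log\log(1/\eps))$ that is uniform in the data, so the onset of quadratic convergence must depend on more than $U$ and $G$.

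\section{Conclusion}\label{sec6}

For bilevel cross-validation of logistic-loss SVC, we have replaced a conditional and asymptotic superlinear rate by a global and explicit one. Given a parameter value at which the cross-validation loss has positive derivative, BIN reaches residual $\eps$ in $O(\kappa+\sqrt{\log(\kappa G/\eps)})$ Newton steps. It converges to a strict local minimizer whether or not the second-order sufficient condition holds. The dependence on $\eps$ is optimal for deterministic methods with bounded derivative queries.

The limit need not be a global minimizer. The analysis assumes exact arithmetic, and we make no claim about practical running times. The best dependence on $\kappa$, lower bounds for randomized methods or unbounded queries, and the case of several hyperparameters remain to be studied.

\end{document}
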